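\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Monotone Thresholds without Convexity\\in the Information Filtering Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Bayesian filter that forwards or discards arriving items, and learns a user's interests only from those it forwards. Zhao and Frazier showed that it is optimal to forward when the posterior probability of relevance reaches a threshold, and that this threshold rises to the cost of forwarding as feedback accumulates. Their proof, like Yu's proof of the corresponding facts for bandits, establishes by induction that the value function is monotone in the mean, convex in the mean, and monotone in the sample size. We replace these three steps by one contraction estimate. The idea is to compare posteriors by how far their numbers of successes exceed a reference rate, since this comparison survives Bayesian updating. We obtain the threshold theorem and all the stated properties of the threshold, together with an explicit rate of convergence.
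\end{abstract}

\section{Introduction}
We consider the model of information filtering introduced by \citet{ZF}. A system screens a stream of items for a user, paying a cost $c$ for each item it forwards and earning a unit reward if that item proves relevant. Discarded items produce no feedback. It can therefore be worthwhile to forward an item at an expected loss, in order to learn about similar items.

The main theorem of \citet{ZF}, their Theorem~2, says when to do so: forward if the posterior mean relevance is at least a threshold $\mu^*(m)$, where $m$ is the effective sample size of the posterior. Their Theorem~3 completes the description, showing that $\mu^*(m)\le\mu^*(m+1)\le c$ and that $\mu^*(m)\to c$. The hardest of these claims is the comparison between different sample sizes.

In this paper, we derive the threshold form and its monotonicity together from one short lemma: if discarding is optimal at some posterior, it remains optimal when the mean is lowered and the sample size is raised. The proof applies Bellman's equation once, to show that a non-negative number $D$ is at most the discount factor times $D$. The only outside results we need are beta--Bernoulli conjugacy and the basic facts of discounted dynamic programming.

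The closest earlier proofs pass through convexity. \citet{ZF} run three inductions on a truncated problem, each followed by a limit. These show that the value function is non-decreasing in the mean, then that it is convex in the mean, and finally, by an interpolation and Jensen's inequality, that it is non-increasing in $m$. \citet{YuA,YuB} had obtained the same three properties for Dirichlet and exponential family bandits. The shortest earlier proof we know is the Bernoulli case of \citet[Lemmas~1 and~4, Theorems~1 and~2]{YuA}, which propagates convexity by a second derivative and an approximation argument, and then uses the convex order in a further induction. Our one estimate involves about as much algebra as the easiest of the three steps, monotonicity in the mean, and makes the other two unnecessary.

Among other related work, \citet{GW} had already shown that the Gittins index of a beta--Bernoulli arm decreases in the sample size when the mean is fixed. (We rely on Yu's account of that paper, and have not compared its proof with ours line by line.) For normal rewards, \citet{Yao} gives a short proof by adding noise and rescaling, using an invariance that the beta family lacks. \citet{Mil} obtains monotone stopping boundaries for diffusions by comparing paths started at different times for as long as they stay in a suitable region, which is close in spirit to our comparison. The coupling of two Bernoulli outcomes that we use is standard, and a similar rearrangement appears in the proof of Lemma~2 of \citet{ZF}. What we believe to be new is the choice of order on posteriors, combined with restarting the comparison from a state of value zero.

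Section~\ref{sec:model} recalls the model, and Section~\ref{sec:results} states the results and explains the idea. Proofs are collected in the appendix. Our three theorems carry the same numbers as their counterparts in \citet{ZF}.

\section{Mathematical Model}\label{sec:model}
Items have independent, observable categories $X_1,X_2,\ldots\in\{1,\ldots,k\}$, with $P(X_n=x)=p_x>0$. Category $x$ has an unknown relevance probability $\theta_x\sim\mathrm{Beta}(\alpha_{0x},\beta_{0x})$. These probabilities are independent of one another and of the categories of the items. Given all of these variables, the relevance indicators $Y_n$ are independent, and $Y_n$ is Bernoulli with mean $\theta_{X_n}$.

After seeing $X_n$, a policy forwards the item ($U_n=1$) or discards it ($U_n=0$), using only what it has observed so far. It observes $Y_n$ only if $U_n=1$. The user leaves after an independent number $N$ of items, where $P(N\ge n)=\gamma^n$ and $0<\gamma<1$. The problem is
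\begin{equation}\label{eq:full}
\sup_\pi E^\pi\left[\sum_{n=1}^N U_n(Y_n-c)\right].
\end{equation}
We take $0\le c\le1$, since for any other cost the same decision is best for every item.

\section{Solution Method and Structural Results}\label{sec:results}
Sections~\ref{sec:decomp} and~\ref{sec:dp} reduce \eqref{eq:full} to a dynamic program for one category. This material is routine, and we include it to be self-contained. The new argument is in Section~\ref{sec:structure}.

\subsection{Reduction to one category}\label{sec:decomp}
Let $U_{nx}$ and $Y_{nx}$ be the decision and the relevance for the $n$th item of category $x$, and let $N_x$ count the items of that category among the first $N$. The subproblem for category $x$ is
\begin{equation}\label{eq:single}
\sup_{\pi^{(x)}} E^{\pi^{(x)}}\left[\sum_{n=1}^{N_x}U_{nx}(Y_{nx}-c)\right],
\end{equation}
where $\pi^{(x)}$ may use only the past decisions and feedback in category $x$.

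\begin{theorem}\label{th:decomp}
The value of \eqref{eq:full} is the sum over $x$ of the values of \eqref{eq:single}. Handling each category by a policy optimal for its subproblem is optimal for \eqref{eq:full}.
\end{theorem}

\subsection{Dynamic programming equations for one category}\label{sec:dp}
Each step ends the stream with probability $1-\gamma$, and brings an item of category $x$ with probability $\gamma p_x$. Hence
\[
P(N_x\ge n)=\gamma_x^n,\qquad\text{where}\quad \gamma_x=\frac{\gamma p_x}{\gamma p_x+1-\gamma}\in(0,1).
\]
A \emph{state} is a pair $z=(\alpha,\beta)\in(0,\infty)^2$, representing a $\mathrm{Beta}(\alpha,\beta)$ belief about $\theta_x$. Its sample size and mean are $m(z)=\alpha+\beta$ and $\mu(z)=\alpha/m(z)$. Discarding leaves the state unchanged. Forwarding moves it to $z^+=(\alpha+1,\beta)$ with probability $\mu(z)$, and to $z^-=(\alpha,\beta+1)$ otherwise. For the prior $z$, define
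\[
V_x(z)=\sup_{\pi^{(x)}}E_z^{\pi^{(x)}}\left[\sum_{n=1}^\infty\gamma_x^{n-1}U_{nx}(Y_{nx}-c)\right],
\]
so that $0\le V_x\le1/(1-\gamma_x)$. Because $N_x$ is independent of the summands in \eqref{eq:single}, that subproblem has value $\gamma_xV_x(\alpha_{0x},\beta_{0x})$.

We use the following facts about discounted problems with bounded rewards, finitely many actions and countably many states \citep[Chapter~6]{Put}. The value function is the unique bounded solution of Bellman's equation, the Bellman operator is a contraction in the supremum norm with the discount factor as modulus, and any policy that always takes a maximizing action is optimal. These facts apply because only countably many states can be reached from any given one.

Here Bellman's equation is $V_x=\max\{\gamma_xV_x,Q_x\}$, where the value of forwarding and then continuing optimally is
\begin{equation}\label{eq:Q}
Q_x(z)=\mu(z)-c+\gamma_x\left[\mu(z)V_x(z^+)+(1-\mu(z))V_x(z^-)\right].
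\end{equation}
If $V_x(z)>0$, the maximum is attained only by $Q_x(z)$, and if $V_x(z)=0$ then $Q_x(z)\le0$. Thus
\begin{equation}\label{eq:V}
V_x=\max\{0,Q_x\}.
\end{equation}
Forwarding is optimal exactly where $Q_x\ge0$, and discarding exactly where $Q_x\le0$. The iterates of the Bellman operator starting from $0$ are continuous and converge uniformly, so $V_x$ and $Q_x$ are continuous.

\subsection{Structural Results}\label{sec:structure}
We now fix $x$, and write $V$ and $Q$ for $V_x$ and $Q_x$. The following lemma is the core of the paper.

\begin{lemma}\label{l:key}
If $V(z_0)=0$, then $V(w)=0$ for every state $w$ with $\mu(w)\le\mu(z_0)$ and $m(w)\ge m(z_0)$.
\end{lemma}

To see the difficulty, suppose we give two states the same feedback and try to keep their means in order. The states $(1,1)$ and $(2,2)$ have equal means. A success puts the first ahead, but a failure puts it behind. Earlier proofs use convexity to weigh this gain against this loss.

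We instead set $a=\mu(z_0)$ and compare states by their \emph{surplus},
\begin{equation}\label{eq:s}
s(z)=\alpha-a(\alpha+\beta)=m(z)\,(\mu(z)-a).
\end{equation}
The same feedback changes every surplus by the same amount, so the order of surpluses is preserved. A state with a larger surplus and a smaller sample size also has a larger mean, provided that its surplus is non-negative. If its surplus is negative, we exchange it for $z_0$, which has surplus zero and the least possible value. No gain ever has to be weighed against a loss.

Following \citet{ZF}, define
\begin{equation}\label{eq:mu}
\mu^*(m)=\inf\{\mu(z): m(z)=m,\ Q(z)>0\},\qquad m>0.
\end{equation}
The set is empty only when $c=1$, and we then take $\mu^*(m)=1$. Applying the lemma at a fixed sample size gives the main theorem.

\begin{theorem}\label{th:threshold}
The policy that forwards in state $z$ when $\mu(z)\ge\mu^*(m(z))$, and discards in all other states, is optimal.
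\end{theorem}

Applying the lemma at a fixed mean gives the second part of the next theorem. The other two parts are direct estimates.

\begin{theorem}\label{th:structure}
The threshold satisfies:
\begin{enumerate}
\item $\mu^*(m)\le c$ for all $m>0$;
\item $\mu^*(m)\le\mu^*(m')$ for all real $0<m\le m'$;
\item $\mu^*(m)\ge c-\dfrac{\gamma_x}{(1-\gamma_x)^2\,m}$ for all $m>0$, and hence $\lim_{m\to\infty}\mu^*(m)=c$.
\end{enumerate}
\end{theorem}

\citet{ZF} state the second part for $m'=m+1$, and the third without a rate. We can also restate the lemma in terms of the Gittins index $\nu(z)$, which is the least cost $c$ at which $V(z)=0$. It says that $\nu(w)\le\nu(z_0)$ whenever $\mu(w)\le\mu(z_0)$ and $m(w)\ge m(z_0)$, so it recovers the Bernoulli monotonicity result of \citet{GW} as a weak inequality.

Theorem~\ref{th:threshold} by itself needs the lemma only for equal sample sizes. A reader interested in that theorem alone can use the following remark instead, whose proof does not involve Bellman's equation. It applies the classical single-crossing argument for monotone likelihood ratios \citep{KR}, and nothing else in the paper depends on it.

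\begin{remark}\label{r:mlr}
Let $0<c<1$. If $m(w)=m(z)$ and $\mu(w)\le\mu(z)$, then $V(z)\ge V(w)f_z(c)/f_w(c)$, where $f_z$ is the beta density with parameters $z$. In particular, $V(z)=0$ implies $V(w)=0$. (This implication is trivial for $c=0$, where $V>0$, and for $c=1$, where $V\equiv0$.)
\end{remark}

\section{Conclusion}
We showed that the threshold form of the optimal filter and the monotonicity of its threshold follow from one contraction estimate, once posteriors are compared by surplus. The argument bypasses the intermediate properties used in earlier proofs: it does not show that $V$ is convex in the mean or monotone in the sample size, and the theorems need neither. In fact, the proof of Lemma~\ref{l:key} works equally well if the expected reward $\mu-c$ is replaced by any bounded non-decreasing function of $\mu$, for which $V$ need not be convex.

\section*{Appendix. Mathematical Proofs}

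\subsection*{Proof of Theorem~\ref{th:decomp}}
Let $\mathbf z=(z_1,\ldots,z_k)$ list the states of the categories, and let $\mathbf z^{x\pm}$ be this list with $z_x$ replaced by $z_x^\pm$. As a function of the priors, the value of \eqref{eq:full} is the unique bounded solution of
\[
W(\mathbf z)=\gamma\sum_xp_x\max\left\{W(\mathbf z),\ \mu(z_x)-c+\mu(z_x)W(\mathbf z^{x+})+(1-\mu(z_x))W(\mathbf z^{x-})\right\}.
\]
Substitute $W(\mathbf z)=\sum_x\gamma_xV_x(z_x)$. The $x$th maximum becomes
\[
W(\mathbf z)-\gamma_xV_x(z_x)+\max\{\gamma_xV_x(z_x),Q_x(z_x)\}=W(\mathbf z)+(1-\gamma_x)V_x(z_x).
\]
Since $\gamma p_x(1-\gamma_x)=(1-\gamma)\gamma_x$, the right side of the equation is $\gamma W(\mathbf z)+(1-\gamma)W(\mathbf z)$, so this $W$ is the solution. This proves the first claim. The second follows because rewards add over categories. \hfill$\square$

\subsection*{Proof of Lemma~\ref{l:key}}
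With $a=\mu(z_0)$ and $s$ as in \eqref{eq:s}, call a pair of states $(w,z)$ \emph{comparable} if
\[
s(w)\le s(z)\qquad\text{and}\qquad m(w)\ge m(z)\ge m(z_0).
\]
A success adds $1-a$ to $s$, a failure adds $-a$, and each adds $1$ to $m$. So if $(w,z)$ is comparable, then so are $(w^+,z^+)$, $(w^-,z^+)$ and $(w^-,z^-)$. Let
\[
D=\sup\{V(w)-V(z):(w,z)\text{ comparable}\}.
\]
Then $0\le D<\infty$, because $(z_0,z_0)$ is comparable and $V$ is bounded. We show that $V(w)-V(z)\le\gamma_xD$ for every comparable pair.

\medskip\noindent\emph{Case 1: $s(z)\ge0$.} Put $p=\mu(w)$ and $q=\mu(z)$. Then $p\le q$, since
\[
p-a=\frac{s(w)}{m(w)}\le\frac{s(z)}{m(w)}\le\frac{s(z)}{m(z)}=q-a.
\]
By \eqref{eq:Q},
\begin{align*}
Q(w)-Q(z)=p-q+\gamma_x\Big\{&p\,[V(w^+)-V(z^+)]+(q-p)\,[V(w^-)-V(z^+)]\\
&+(1-q)\,[V(w^-)-V(z^-)]\Big\}\ \le\ \gamma_xD,
\end{align*}
because each difference in square brackets is at most $D$, and the weights are non-negative with sum $1$. By \eqref{eq:V}, $V(w)-V(z)\le\max\{0,Q(w)-Q(z)\}\le\gamma_xD$.

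\medskip\noindent\emph{Case 2: $s(z)<0$.} Now $s(w)<0=s(z_0)$, so $(w,z_0)$ is comparable and falls under Case~1. Since $V(z)\ge0=V(z_0)$, we get $V(w)-V(z)\le V(w)-V(z_0)\le\gamma_xD$.

\medskip
Hence $D\le\gamma_xD$, and so $D=0$. For $w$ as in the statement, $(w,z_0)$ is comparable, which gives $0\le V(w)\le V(z_0)=0$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:threshold}}
Let $m=m(z)$, and recall from \eqref{eq:V} that $Q>0$ exactly where $V>0$. If $\mu(z)<\mu^*(m)$, then $Q(z)\le0$ by \eqref{eq:mu}. If $\mu(z)>\mu^*(m)$, some state $w$ of sample size $m$ has $\mu(w)<\mu(z)$ and $Q(w)>0$, so $Q(z)>0$ by Lemma~\ref{l:key}. By continuity, $Q(z)\ge0$ when $\mu(z)=\mu^*(m)$. The stated policy thus takes a maximizing action in every state. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:structure}}
\paragraph{Part 1.} By \eqref{eq:Q}, $Q(z)\ge\mu(z)-c$, so the set in \eqref{eq:mu} contains every mean in $(c,1)$. This proves the claim for $c<1$. For $c=1$ it holds by convention.

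\paragraph{Part 2.} If $Q>0$ at a state of sample size $m'$, then by Lemma~\ref{l:key}, $Q>0$ at the state with the same mean and sample size $m$. The set defining $\mu^*(m')$ is therefore contained in the set defining $\mu^*(m)$.

\paragraph{Part 3.} Start from a state $z=(\alpha,\beta)$ with $m(z)=m$ and $\mu(z)\le c$, and forward the first item. After $n\ge1$ items the posterior mean is at most $(\alpha+n)/m\le c+n/m$. Under either decision, the next item then has conditional expected reward at most $n/m$. Thus
\[
Q(z)\le\mu(z)-c+\sum_{n=1}^\infty\gamma_x^n\,\frac nm=\mu(z)-c+\frac{\gamma_x}{(1-\gamma_x)^2\,m}.
\]
So every mean in the set in \eqref{eq:mu} exceeds $c-\gamma_x/((1-\gamma_x)^2m)$. This proves the bound, and Part~1 gives the limit. \hfill$\square$

\subsection*{Proof of Remark~\ref{r:mlr}}
Fix a policy, as a function of the observed history, and let $T(\theta)\ge0$ be its expected discounted number of forwarded items given $\theta_x=\theta$. Its value under the prior $z$ is $\int_0^1(\theta-c)T(\theta)f_z(\theta)\,d\theta$, and likewise for $w$. The ratio $L=f_z/f_w$ is a positive multiple of a non-negative power of $\theta/(1-\theta)$, so it is non-decreasing and $(\theta-c)L(\theta)\ge(\theta-c)L(c)$. Multiply by $T(\theta)f_w(\theta)$, integrate, and take the supremum over policies. \hfill$\square$

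\end{document}
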